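# OPTIMIZED CERTAINTY EQUIVALENTS OF SEVERAL LOTTERIES: A UNIVERSALITY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

As the utility varies, the optimized certainty equivalent of one lottery fills an interval. For several lotteries the situation is very different. Given suitable observed prices, the possible prices of further lotteries form a rescaled copy of any prescribed projection of a set cut out of a cube by strict polynomial inequalities with integer coefficients. Consequently, deciding whether some strictly concave, differentiable utility explains a list of rational prices is complete for the existential theory of the reals. Both results hold for two-outcome lotteries with probabilities arbitrarily close to 1/2. For exactly fair coins, and for expected utility, the same test takes polynomial time.

**KEY WORDS:** Optimized Certainty Equivalent, Revealed Preference, Semialgebraic Sets, Computational Complexity

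## 1. INTRODUCTION

A model of choice under uncertainty is used for **prediction** in two steps. One finds the utilities that explain the observed behavior, and then asks what they imply in a new situation. We study these steps when the observations are selling prices of lotteries.

Ben-Tal and Ben-Israel [4] consider three ways to price a random variable (RV) $Z$ with a utility $U$. The classical certainty equivalent $C$ and its variant $\hat C$ are defined by

$$U(C)=EU(Z),\qquad EU(Z-\hat C)=0. \tag{1.1}$$

The third is the **optimized certainty equivalent** (OCE), see also [5], [6]:

$$S_U(Z)=\sup_z\{z+EU(Z-z)\}. \tag{1.2}$$

They recommend (1.2) as a predictive model about as tractable as expected utility. They also determine its reach for a single lottery. By their **exhaustion** property [4, Theorem 1(g)], every number strictly between $\min Z$ and $EZ$ equals $S_U(Z)$ for some risk-averse $U$.

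We ask how far this description extends to several lotteries priced by the same $U$. For (1.1), observed prices are linear equations in $U$, so testing them is a linear program and the possible further prices form a connected set. For the OCE we prove the following.

(i) The possible further prices can reproduce, up to origin and scale on each axis, any projection of a set cut out of a cube by strict integer polynomial inequalities (Theorem 1).

(ii) Testing rational price data is $\exists\mathbb R$-complete, that is, equivalent to deciding whether a system of polynomial inequalities has a real solution (Theorem 2). Hence it is NP-hard, and it is not in NP unless $\mathrm{NP}=\exists\mathbb R$. See [13] for this class.

(iii) Both statements need only two-outcome lotteries with nearly even odds. If the odds are all equal, exhaustion has a simple polyhedral extension (Proposition 2).

Tractable methods for incomplete preference information are known for expected utility [3], for shortfall risk, which corresponds to $\hat C$ [8], and for general convex risk measures [9]. Wu and Xu [15] treat a modified OCE whose utility lies near a nominal one. Blier-Wong, Lauzier and Van Oosten [7] recently axiomatized OCEs as functionals on all bounded RV's. Theorem 2 limits any counterpart of their result for finite data. Hard tests are known for other preference models: NP-hardness for separability [10] and probabilistic sophistication [16], and $\exists\mathbb R$-completeness for Euclidean preferences [12]. We know of no earlier hardness result for OCE prices.

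The idea of doing arithmetic with points and lines is von Staudt's, and it underlies Mnëv's universality theorem [11], [14]. Encoding variables as tiny displacements under one-sided constraints follows work on packing [2]. Our task is to carry out such a construction on the graph of one unknown function, which must be allowed to be smooth and strictly concave.

The theorems are stated in §2. Sections 3 and 4 construct the lotteries, and §§5–6 prove the theorems. Three tractable cases, including the competitive firm, are in §7. Two technical arguments are left to the appendices.

## 2. PREDICTION SETS

As in [4], let $\mathcal U$ be the class of increasing, strictly concave, differentiable $U:\mathbb R\to\mathbb R$ with $U(0)=0$ and $U'(0)=1$. Let $\overline{\mathcal U}$ be the larger class of nondecreasing concave $U:\mathbb R\to\mathbb R$ with $U(0)=0$ and $U(t)\le t$.

A **lottery** is an RV with finitely many outcomes, whose outcomes and probabilities are rational. It is **binary** if it has two outcomes. Given prices $c_i$ of lotteries $Z_1,\dots,Z_n$, the **prediction set** of lotteries $Y_1,\dots,Y_m$ is

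$$\{(S_U(Y_1),\dots,S_U(Y_m)) : S_U(Z_i)=c_i\text{ for all }i\},$$

where $U$ ranges over the class in question.

Fix a finite list of polynomials $P_j(x,y)$ with integer coefficients, where $x\in\mathbb R^{m'}$ and $y\in\mathbb R^m$. We assume that it includes $1-t^2$ for each variable $t$. Put

$$A_>=\{y:\exists x\ \forall j\ P_j(x,y)>0\},\qquad A_\ge=\{y:\exists x\ \forall j\ P_j(x,y)\ge0\}.$$

**THEOREM 1 (Universality).** Let $0<\varepsilon<1$ be rational. There are binary lotteries $Z_1,\dots,Z_n,Y_1,\dots,Y_m$ with all probabilities within $\varepsilon$ of $1/2$, rational prices $c_i$, and an invertible rational affine map $\Lambda$ acting on each coordinate separately, such that:

(a) The prediction set for $\mathcal U$ is $\Lambda(A_>)$. Each of its points is attained by a real-analytic utility.

(b) The prediction set for $\overline{\mathcal U}$ is $\Lambda(A_\ge)$.

For fixed $\varepsilon$ and bounded degree, the construction takes polynomial time.

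We allow $m=0$. The theorem then says that the prices can be explained if and only if the polynomial system is solvable.

**EXAMPLE 1.** The inequalities $1<4y^2$, $y^2<1$ give data for which the possible prices of one new lottery, over $\mathcal U$, form two separated intervals.

**EXAMPLE 2.** The conditions $2y^2=1$, $0\le y\le1$ give rational data which, over $\overline{\mathcal U}$, force a unique irrational price.

**THEOREM 2 (Complexity).** For each of the classes $\mathcal U$ and $\overline{\mathcal U}$, the following questions about lotteries $Z_i$ and rationals $c_i$, written in binary notation, are $\exists\mathbb R$-complete.

(a) Is there a $U$ with $S_U(Z_i)=c_i$ for all $i$?

(b) Given for each $i$ one of the statements $S_U(Z_i)>c_i$ and $S_U(Z_i)<c_i$, is there a $U$ satisfying them all?

They remain so for binary lotteries with probabilities within any fixed $\varepsilon>0$ of $1/2$.

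**REMARKS**

(a) Every prediction set is bounded and semialgebraic (Appendix B).

(b) The buyer's OCE of [4], with penalty $-U(-t)$, equals $-S_U(-Z)$. Both theorems therefore apply to buying prices.

(c) The construction uses many different probabilities, and $\Lambda$ contracts exponentially. We make no claim about coarse approximation of prices.

For the proofs, write $\psi(t)=t-U(t)$. Up to translation of the argument, $\overline{\mathcal U}$ corresponds to the convex functions $\psi$ with minimum $0$ and slopes at most $1$. The class $\mathcal U$ corresponds to the strictly convex, differentiable ones.

For $a<b$, let $(a,b,\rho)$ denote the lottery paying $a$ or $b$ with odds $\rho:1$. Its price is

$$S_U(Z)=EZ-\frac{G(a,b,\rho)}{1+\rho},\qquad G(a,b,\rho)=\min_z\{\rho\psi(a+z)+\psi(b+z)\}. \tag{2.1}$$

Thus prescribing a price is the same as prescribing $G$. Translating the argument of $\psi$ leaves $G$ unchanged.

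The construction rests on two uses of (2.1). A bound $G\ge\gamma$ turns a segment above the right branch of $\psi$ into a segment below its left branch. A bound $G\le\gamma$ turns the intersection of two such lower segments into a point above the right branch. Alternating these steps lets us compute.

## 3. A CALCULUS OF POINTS AND LINES

Let $\eta=2^{-k}$, where $k$ is a large integer, and let $L=16/(1+\eta)$. A **line** is an affine function $d(t)$, and a **point** is a pair $(t,h)$. We consider acyclic circuits with the following gates. Any output may be used repeatedly.

- The **zero gate** outputs the line $0$.
- A **corner** takes lines $d_1,d_2$ and outputs the solution $(t,h)$ of
$$d_1(t)=h-\eta(t+h),\qquad d_2(t)=h+\eta(t+h). \tag{3.1}$$
A **zero corner** has inputs $0,0$ and output $(0,0)$.
- An **edge** takes points $(t_1,h_1),(t_2,h_2)$ and outputs the line through $(t_1-2,h_1)$ and $(t_2+2,h_2)$.
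- Two **constant gates** output the lines $\lambda$ and $-\lambda$, for a small $\lambda>0$ fixed below. Each is an edge fed at both ends by a zero corner, with $\pm\lambda$ added to the heights.
- A **lever** has a free parameter $s$. It consists of a left corner with inputs $0,\ s(t-L)$ and a right corner with inputs $s(t+L),\ 0$.

The **size** of a point or line is the largest absolute value of its coordinates or coefficients. Equations (3.1) are equivalent to

$$h=\frac{d_1(t)+d_2(t)}2,\qquad t=\frac{d_2(t)-d_1(t)}{2\eta}-h.$$

Hence a gate whose inputs and parameter have size at most $\delta\le\eta^2$ has uniquely defined outputs, of size $O(\delta/\eta)\le\delta\eta^{-2}$. We work only in this range.

The height $h_+$ output by the right corner of a lever is its **variable**. Call a function $f$ of the parameters **available** if the circuit can produce the constant line $2^{-j}f$ for some integer $j\ge0$.

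**LEMMA 1.**

(a) From the constant line $f$ one can produce the point $(0,f/2)$.

(b) A lever variable can take any small value, with $s=O(|h_+|)$ depending continuously on it.

(c) Every polynomial in $\lambda$ and the lever variables with dyadic rational coefficients is available. For bounded degree, the number of gates is polynomial in $k$ and the length of the polynomial.

**PROOF.** An edge fed twice by $(t,h)$ outputs the constant line $h$. So a corner followed by an edge averages two constant lines. Repeated averaging with $0$ or $f$ multiplies $f$ by any dyadic number in $[0,1]$, at one step per binary digit. Thus available functions are closed under sums and positive dyadic multiples, and finitely many can be given a common factor $2^{-j}$.

(a) Use the corner with inputs $(1-\eta)f/2$ and $(1+\eta)f/2$.

(b) Let $h_-$ be the height output by the left corner. For $s\ne0$, (3.1) gives

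$$\frac2s=\frac L{h_+}-\frac{1+\eta}\eta=\frac{1-\eta}\eta-\frac L{h_-}. \tag{3.2}$$

The first equality proves (b).

(c) We first obtain $-h_+$. By (3.2),

$$\frac1{h_+}+\frac1{h_-}=\frac{1+\eta}{8\eta}.$$

The corner with both inputs $h_-$ outputs $(-h_-,h_-)$. The edge fed by $(0,0)$ and this point outputs $d(t)=h_-(t+2)/(4-h_-)$. The corner with inputs $0,d$ has $t=(1-\eta)h/\eta$ and $2h=d(t)$, so

$$\frac1{4h}=\frac1{h_-}-\frac{1+\eta}{8\eta}=-\frac1{h_+}.$$

Thus $h=-h_+/4$, which also holds when $s=0$.

For products, suppose $\pm f$ and $\pm g$ are available. The edge fed by $(0,B-2F)$ and $(0,B+2F)$ outputs $Ft+B$. By (a) we can therefore produce, for some $\mu=2^{-j}$,

$$d_1(t)=\mu[(1-\eta)ft-\eta g],\qquad d_2(t)=\mu[(1+\eta)ft+\eta g].$$

Their corner is $(\mu g,\mu^2fg)$. So $fg$ is available, and likewise $-fg$.

Now form the monomials and add them. For bounded degree, each monomial needs a bounded number of products. All exponents $j$, and the number of gates, are then polynomially bounded. □

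**THE CIRCUIT FOR THEOREM 1**

Choose $D\ge2$ bounding the degrees of the $P_j$. Divide each $P_j$ by a power of $2$ so that the absolute values of its coefficients sum to at most $1$. Put

$$\hat P_j(x,y)=\lambda^DP_j(x/\lambda,y/\lambda),$$

which is a polynomial in $x,y,\lambda$.

Use separate levers for the coordinates of a vector $\hat x\in\mathbb R^{m'}$ and for variables $2\xi_i$, $g_{\nu i}$, $v_{\nu j}$. Here $1\le i\le m$ and $\nu\in\{1,2\}$.

For each $i$ include a **readout edge**. It is fed on the left by a zero corner and on the right by $(0,\xi_i)$. Send its output to both inputs of a corner. If that corner receives the line through $(-2,\beta_-)$ and $(2,\beta_+)$, it outputs the height

$$H(\beta_-,\beta_+)=\frac{2(\beta_-+\beta_+)}{4+\beta_+-\beta_-}.$$

Its height in our circuit is thus $H_i=H(0,\xi_i)$. Define the polynomial

$$T_{\nu i}=(4+\xi_i)g_{\nu i}+2\xi_i=(4+\xi_i)(H_i+g_{\nu i}).$$

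For each $\nu$, include **test corners** with outputs $(0,\mu f)$, where $\mu>0$ is a constant, one for each of the functions

$$f=H_i+g_{\nu i}, \tag{3.3}$$

$$f=\hat P_j(\hat x,\xi)-\sum_iT_{\nu i}-v_{\nu j}^2. \tag{3.4}$$

For (3.3), average the height obtained from the readout edge with $g_{\nu i}$ and apply Lemma 1(a). For (3.4), use parts (c) and (a).

Let $N$ be the number of gates, and set

$$\kappa=\eta^{6N},\qquad w=\kappa^2,\qquad \lambda=\kappa^3.$$

Constants in $O(\cdot)$ will depend only on $\varepsilon$ and $D$. Since $N$ is polynomial in $k$, we can make $N\eta$ as small as these constants require. For bounded degree, $k$ can be the input length plus a constant.

The estimate for a single gate gives, for $\delta\le\kappa^{2/3}$:

$$\text{if }\lambda\text{ and all }|s|\text{ are at most }\delta,\text{ all outputs have size at most }\delta\kappa^{-1/3}. \tag{3.5}$$

This remains true if the output of an edge is replaced by any line of size at most $\delta$.

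## 4. THE LOTTERIES

We place the circuit on a convex, piecewise linear function $\psi_0$ with minimum $\psi_0(0)=0$. Certain breakpoints are designated as **posts**.

**Right branch.** The first positive breakpoint is the post $w$. The zero gate and the edges, including the constant gates, receive pieces $[e-2,e+2]$ with $e=50,55,60,\dots$. The zero gate comes first, and its ends $b_1=48$, $b_2=52$ are posts. The last breakpoints are posts $R,R+1,R+2$, where $R$ lies $50$ beyond the last edge. Counting all pieces outward from the origin, piece $j=0,1,\dots$ has slope $\frac12+j\kappa$.

**Left branch.** After the post $-w$ come blocks of breakpoints, separated by unit gaps.

- A corner not belonging to a lever has a block $a,\ a\pm\kappa,\ a\pm2\kappa,\ a\pm3\kappa$, and sits at $a$.
- A lever has a block $\bar a\pm(L+j\kappa)$, $j=0,1,2,3$. Its corners sit at $\bar a\pm L$.

The two outermost breakpoints on each side of a block are posts. Three more posts follow the last block at unit intervals. Counting outward, piece $j$ has slope $-\frac12\left(\frac{1+\eta}{1-\eta}\right)^j$, which is $-\frac12+O(N\eta)$.

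The two pieces meeting at a corner are its **arms**. From left to right, their slopes can be written as $-\sigma_1,-\sigma_2$ with

$$\sigma_1=\frac\sigma{1-\eta},\qquad\sigma_2=\frac\sigma{1+\eta}.$$

The long piece of a lever is an arm of both its corners.

The observed lotteries $Z_i$ are listed below. In the wire and test rows, $\tau$ is the slope of the piece of the edge or zero gate involved.

| Type | One for each | Lottery |
|---|---|---|
| Post | post $r>0$ | $(0,r,1+\varepsilon)$ |
| Post | post $r<0$ | $(r,0,1/(1+\varepsilon))$ |
| Line wire | line sent from the piece centered at $e$ to arm $l$ of the corner at $a$ | $(a,e,\tau/\sigma_l)$ |
| Point wire | point sent from the corner at $a$ to the end $b$ of an edge | $(a,b,\tau/\sigma)$ |
| Lever | lever whose long piece has center $\bar a$ and slope $-\bar\sigma$ | $(\bar a,b_1,\bar\tau/\bar\sigma)$ |
| Test | test corner at $a$ with index $\nu$ | $(a,b_\nu,\tau/\sigma)$ |

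Here $\bar\tau$ is the mean of the two slopes of $\psi_0$ at $b_1$.

For any lottery $(a,b,\rho)$ put $G_0=\rho\psi_0(a)+\psi_0(b)$. We prescribe the value $\gamma=G_0$ for $G$, except that the point wires into the constant gates receive $\gamma=G_0\pm\tau\lambda$. This defines the prices $c_i$ by (2.1).

The new lottery $Y_i$ is $(a,b_+,\tau/\sigma)$. Here $b_+$ is the right end of the $i$th readout edge, $\tau$ is its slope, and $a$ is the zero corner feeding its left end. Define $\Lambda(y)$ as the vector of prices for which

$$G(Y_i)=G_0(Y_i)+\tau\lambda y_i. \tag{4.1}$$

All odds lie between $1/(1+\varepsilon)$ and $1+\varepsilon$. All numbers are rational, with length polynomial in $N$ and $k$.

## 5. WHAT THE PRICES IMPLY

Let $\psi$ come from a utility in $\overline{\mathcal U}$. We need only the following weakening of the equations $G=\gamma$:

$$\begin{cases}|G-\gamma|\le w^2&\text{for posts},\\ G\ge\gamma&\text{for line wires and levers},\\ G\le\gamma&\text{for point wires and tests}.\end{cases} \tag{5.1}$$

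**LEMMA 2.** After a translation of its argument, $\psi$ has these properties:

(a) $\psi=\psi_0+O(w)$ at the posts of every block.

(b) On $[1,R-1]$ its slopes are $\frac12+O(N\kappa)$, and $\psi=\psi_0+O(N^2\kappa)$.

(c) $\psi(b_\nu)\le\psi_0(b_\nu)$ for $\nu=1,2$, with equality for at least one $\nu$.

The proof is in Appendix A. Fix this translation. Call a line $d$ **valid** at the piece with center $e$ and slope $\tau$ if

$$\psi(e+z)\le\psi_0(e)+\tau(z+d(z))\qquad(|z|\le1).$$

By (c) and convexity, the line $0$ is valid at the zero gate. If a valid line $d_l$ is sent along a line wire, then $G\ge\gamma$ gives

$$\psi(a+z)\ge\psi_0(a)-\sigma_l(z+d_l(z))\qquad(|z|\le1). \tag{5.2}$$

We next read the lever parameters off $\psi$. A lever lottery, evaluated at $z=0$, gives $\psi(\bar a)\ge\psi_0(\bar a)$ by (c). Choose $s$ so that $-\bar\sigma(1+s)$ is a subgradient at $\bar a$. Then

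$$\psi(\bar a+z)\ge\psi_0(\bar a)-\bar\sigma(1+s)z\qquad\text{for all }z.$$

This is (5.2) for the inputs $s(t\mp L)$ of the two corners, without a restriction on $z$. Evaluating at the posts $\bar a\pm(L+2\kappa)$ shows that $s=O(\kappa)$.

Run the circuit with these parameters. By (3.5), all outputs have size at most $\kappa^{1/3}\le\eta^2$.

**LEMMA 3.** Suppose the inputs of the corner at $a$ satisfy (5.2), and that they and the output $(t,h)$ have size at most $\kappa^{1/3}$. Let $(a,b,\rho)$, with $\rho=\tau/\sigma$, be a point wire, a test or one of the $Y_i$. Then every minimizer $z$ in (2.1) has $a+z$ within the block, and

$$\psi(b+t)\le\psi_0(b)+\tau(t+h)+G-G_0. \tag{5.3}$$

The inequality is strict if $\psi$ is differentiable.

**PROOF.** Put $F(z)=\rho\psi(a+z)+\psi(b+z)$. By Lemma 2, its chord slope between the two rightmost posts of the block is at least

$$\tau-\frac\tau{1+\eta}-O(N\kappa)>0.$$

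Between the two leftmost posts it is at most $\tau-\tau/(1-\eta)+O(N\kappa)<0$. Convexity places every minimizer $z^*$ within the block. In particular $|z^*|\le33$.

Let $V(z)$ be the maximum of the two affine functions on the right of (5.2). By (3.1) they meet at $z=t$, where

$$V(t)=\psi_0(a)-\sigma(t+h).$$

We have $\psi(a+z)\ge V(z)$ for $|z|\le1$ and throughout the block. For a lever this uses the global bound from its long arm.

The function $\rho V(z)+\psi(b+z)$ has slopes $-\tau\eta+O(\eta^2)$ on $[-33,t)$ and $\tau\eta+O(\eta^2)$ on $(t,33]$. Therefore

$$G=F(z^*)\ge\rho V(z^*)+\psi(b+z^*)\ge\rho V(t)+\psi(b+t),$$

which is (5.3). Equality requires $z^*=t$ and $\psi(a+t)=V(t)$. In that case $\psi$ has two distinct supporting lines at $a+t$, so it is not differentiable. □

Apply (5.3) at both ends of an edge and use convexity. The output of that edge is then valid. By induction, the outputs of all edges are valid.

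From now on fix $\nu$ with $\psi(b_\nu)=\psi_0(b_\nu)$. For a test corner with this index and output $(0,\mu f)$, (5.3) gives

$$f\ge0. \tag{5.4}$$

This is strict if $\psi$ is differentiable, or if that test has $G<\gamma$.

So far the bounds have been one-sided. The next lemma controls the new prices from both sides.

**LEMMA 4.** If $y_i$ is defined by (4.1), then $|\lambda y_i-\xi_i|\le4T_{\nu i}$.

**PROOF.** Let $b_\pm$ be the ends of the readout edge, and put

$$\beta_\pm=\frac{\psi(b_\pm)-\psi_0(b_\pm)}\tau=O(N^2\kappa).$$

Lemma 3 gives $\beta_-\le0$ and $\beta_+\le\xi_i$. Set $\Delta=(\xi_i-\beta_+)-\beta_-\ge0$.

The line through $(-2,\beta_-)$ and $(2,\beta_+)$ is also valid at this edge. Propagate it, in place of the circuit's line, as far as the test (3.3). Then (5.4) gives $H(\beta_-,\beta_+)+g_{\nu i}\ge0$. Both partial derivatives of $H$ exceed $1/3$ near the origin, so

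$$T_{\nu i}\ge(4+\xi_i)\,[H(0,\xi_i)-H(\beta_-,\beta_+)]\ge\Delta. \tag{5.5}$$

Let $a$ be the zero corner feeding $b_-$, and let $\rho=\tau/\sigma$. For $|z|\le3\kappa$ put

$$\varphi(z)=\rho[\psi(a+z)-\psi_0(a)]+\tau z.$$

By (5.2), $\varphi(z)\ge\eta|z|/4$. For the two lotteries $(a,b_\pm,\rho)$, Lemma 2(b) gives

$$\rho\psi(a+z)+\psi(b_\pm+z)=G_0+\tau\beta_\pm+\varphi(z)+O(N\kappa|z|).$$

The error is at most $\varphi(z)/2$ in absolute value, and both minimizers lie in this range of $z$. With $X=\min\varphi\ge0$, both lotteries therefore satisfy

$$X/2\le G-G_0-\tau\beta_\pm\le2X.$$

The lottery at $b_-$ is a point wire with $G\le G_0$, so $X\le-2\tau\beta_-$. The one at $b_+$ is $Y_i$. Hence

$$\beta_+\le\lambda y_i\le\beta_+-4\beta_-.$$

Thus $|\lambda y_i-\xi_i|\le4\Delta$, and (5.5) completes the proof. □

The vectors $\hat x$, $\xi$ and $\lambda y$ have coordinates $O(\kappa^{1/3})$. Since $D\ge2$, the partial derivatives of $\hat P_j$ are at most $1/4$ in absolute value in this range. Lemma 4 and the tests (3.4) give

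$$\hat P_j(\hat x,\lambda y)\ \ge\ \hat P_j(\hat x,\xi)-\sum_iT_{\nu i}\ \ge\ v_{\nu j}^2\ \ge\ 0. \tag{5.6}$$

So $y\in A_\ge$, with witness $\hat x/\lambda$. If $\psi$ is differentiable, or if all tests have $G<\gamma$, the middle inequality is strict and $y\in A_>$.

## 6. CONSTRUCTING THE UTILITY

**PROOF OF THEOREM 1.** Section 5 shows that the prediction sets are contained in the asserted sets. For the reverse inclusions, let $y\in A_\ge$ have witness $x$. Give the lever variables the **base values**

$$\hat x=\lambda x,\qquad\xi=\lambda y,\qquad g_{\nu i}=-H(0,\xi_i),\qquad v_{\nu j}=\sqrt{\hat P_j(\hat x,\xi)}. \tag{6.1}$$

These are $O(\lambda)$, and they make all the functions (3.3) and (3.4) vanish.

*Step 1: a family of polygons.* Let $u$ have one coordinate for each post, wire and lever lottery. In each formula below, $\gamma+u$ refers to the lottery being used. For lever variables near (6.1) and $u$ near $0$, construct a piecewise linear $\psi$ as follows, taking the gates in order.

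- Keep $\psi(0)=0$. Set the height of each post so that the expression in (2.1), at $z=0$, equals $\gamma+u$. The piece of the zero gate joins its two posts.
- Give the long piece of a lever the slope $-\bar\sigma(1+s)$. Fix its height by $\rho\psi(\bar a)+\psi(b_1)=\gamma+u$.
- If a line wire starts at a piece lying on the affine function $\ell$, put its arm on the affine function $\tilde\ell$ defined by $\rho\tilde\ell(a+z)+\ell(e+z)\equiv\gamma+u$.
- If the arms of a corner meet at $(a+t,W)$, a point wire from that corner puts the end of its edge at $(b+t,\gamma+u-\rho W)$.
- The piece between an arm and the neighboring post keeps its slope, as do the two unbounded pieces. All remaining pieces join their endpoints.

At $u=0$ these rules reproduce the circuit. An edge with output $d$ lies on $\psi_0(e)+\tau(z+d(z))$. A corner with output $(t,h)$ lies at $(a+t,\psi_0(a)-\sigma(t+h))$.

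Apply (3.5) with $\delta=\kappa^2$. At $u=0$, slopes and breakpoints differ from those of $\psi_0$ by $O(\kappa^{5/3}/\eta)$, which is much less than $\kappa$. All slope jumps of $\psi_0$ are at least $\kappa$. So are the lengths of all its pieces, except the two at the origin, which are unchanged. Thus $\psi$ is convex, with minimum $0$ and slopes below $1$. This persists for small $u$, and $\psi$ depends continuously on the parameters in the supremum norm.

*Step 2: its prices.* A number $z$ minimizes (2.1) exactly when

$$0\in\rho\,\partial\psi(a+z)+\partial\psi(b+z).$$

We check this for each type of lottery.

- For posts it holds at $z=0$, because all slopes have absolute value $\frac12+O(N\eta)$.
- For levers it holds at $z=0$, because $\bar\tau(1+s)$ lies between the two slopes at $b_1$.
- For line wires it holds in the interior of the arm, where the two slopes cancel.
- For point wires, tests and the $Y_i$ it holds at the corner. There $-\rho\,\partial\psi$ contains $[\frac12-\frac\eta4,\frac12+\frac\eta4]$, and hence every slope of the right branch.

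Consequently $G=\gamma+u$ for posts, wires and levers. At $u=0$ we also have

$$G(Y_i)=G_0+\tau\xi_i,\qquad G=\gamma-\tau\mu f\quad\text{for the test of }f. \tag{6.2}$$

With the base values (6.1), all observed prices are matched and the new prices are $\Lambda(y)$. This proves (b).

*Step 3: smoothing with exact prices.* Now let $P_j(x,y)>0$ for all $j$, so that the base values of the $v_{\nu j}$ are positive. We use the Poincaré–Miranda theorem: a continuous map from a box in $\mathbb R^p$ to $\mathbb R^p$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces perpendicular to the $i$th axis.

Keep $\hat x$ fixed. Let $\Phi(u,\xi,g,v)$ list the differences between the values of $G$ and their required values, including (4.1). Pair components with variables as follows:

- posts, wires and levers with their coordinates of $u$;
- $Y_i$ with $\xi_i$;
- the test (3.3) with $g_{\nu i}$;
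- the test (3.4) with $v_{\nu j}$.

The first group of components is exactly $u$. Consider a component in a later group, with the variables of all earlier groups at their base values ($0$ for $u$). By (6.2), it depends only on its own variable, and changes sign strictly at the base value.

Choose the half-widths of a box in the order $v,g,\xi,u$, each sufficiently small given the earlier choices. By continuity, the sign conditions then hold strictly on all faces.

Convolve every $\psi$ in the family with a centered Gaussian density of small variance, and subtract the minimum of the result. The new functions are real-analytic and strictly convex, with minimum $0$ and slopes below $1$. They depend continuously on the parameters. As the variance tends to $0$ they converge to the polygons, uniformly on $\mathbb R$ and over the box.

For small variance the strict sign conditions therefore survive. A zero of the new map gives a real-analytic $U\in\mathcal U$ with exactly the required prices. This proves (a). □

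**PROOF OF THEOREM 2.** Membership in $\exists\mathbb R$ is shown in Appendix B. For hardness, take $m=0$ and use two known $\exists\mathbb R$-complete problems.

The first asks for points in the plane with prescribed nonzero orientations of all triples [11], [14]. This is a system of strict homogeneous quadratic inequalities, so its solutions can be scaled into the open cube. The second asks for variables in $[\frac12,2]$ satisfying equations of the forms $x=1$, $x+x'=x''$ and $xx'=1$ [1]. After halving the variables, this is a system of weak quadratic inequalities in the cube. Theorem 1 now proves (a) for $\mathcal U$ and $\overline{\mathcal U}$, respectively.

For (b), use the first problem and impose (5.1) with all inequalities strict, listing each post lottery twice. If a utility in $\overline{\mathcal U}$ satisfies these statements, (5.6) shows that the strict polynomial system is solvable. Conversely, suppose it is solvable. The sign conditions of Step 3 survive every sufficiently small change of the prescribed values $\gamma$. Moving these values in the directions required by (5.1) gives a utility in $\mathcal U$ satisfying all the statements. □

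## 7. THREE TRACTABLE CASES

The following comparisons locate the source of the difficulty. The first is standard, compare [3], [8].

**PROPOSITION 1.** For $C$ and $\hat C$ over $\mathcal U$, rational price data can be tested in polynomial time, and every prediction set is connected.

**PROOF.** Equations (1.1) are linear in finitely many values of $U$. Include $U(0)=0$ among these values. By Appendix B, they extend to a member of $\mathcal U$ exactly when the successive chord slopes are positive, strictly decreasing, above $1$ to the left of $0$, and below $1$ to its right. This is a linear system. The consistent utilities form a convex set, and prices vary continuously along its segments. □

The second extends the exhaustion property to binary lotteries with common odds.

**PROPOSITION 2.** Let $Z_i=(a_i,a_i+x_i,\rho)$, where $0<x_1<\dots<x_n$. Put $\gamma_i=(1+\rho)(EZ_i-c_i)$ and $x_0=\gamma_0=0$. Some $U\in\mathcal U$ has $S_U(Z_i)=c_i$ for all $i$ if and only if the ratios

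$$\frac{\gamma_i-\gamma_{i-1}}{x_i-x_{i-1}}$$

increase strictly and lie in $(0,1)$.

**PROOF.** The function $g(x)=\min_z\{\rho\psi(z)+\psi(x+z)\}$ is strictly convex, with minimum $g(0)=0$. Its chord slopes are below $1$ because $\psi'<1$. This proves necessity.

Conversely, interpolate the points $(x_i,\gamma_i)$ by a strictly convex, differentiable $g$ with $g'(0)=0$ and $g'<1$. Take $\psi(t)=g(2t)/2$ for $t\ge0$, and $\psi(t)=g(-2t)/(2\rho)$ for $t<0$. Then $z=-x/2$ is optimal for $(0,x,\rho)$, and $G(0,x,\rho)=g(x)$. □

Lotteries with equal spreads $x_i$ must simply have equal $\gamma_i$. So this test takes polynomial time, in particular for fair coins.

Finally, consider the competitive firm of [4, §4]. It maximizes $S_U(qP)-c(q)$ over outputs $q\ge0$, where the cost $c$ is convex and differentiable.

**PROPOSITION 3.** Suppose each observation consists of a binary price lottery $P$, a rational output $q>0$ and a rational marginal cost $c'(q)$. Whether one $U\in\mathcal U$ makes all these outputs optimal can be decided in polynomial time.

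**PROOF.** The objective is jointly concave in $q$ and the variable $z$ of (1.2). So $q$ is optimal exactly when some $z$ satisfies

$$EU'(qP-z)=1,\qquad E[PU'(qP-z)]=c'(q).$$

Let the outcomes be $p_1<p_2$. These equations determine $\alpha=U'(qp_1-z)$ and $\beta=U'(qp_2-z)$, which must satisfy $\alpha>1>\beta>0$. With $I=(U')^{-1}$, the remaining conditions are

$$I(\beta)-I(\alpha)=q(p_2-p_1),\qquad I(1)=0,\qquad I\text{ strictly decreasing}.$$

They are linear in finitely many values of $I$. Any solution extends to a continuous, positive, strictly decreasing $U'$. □

Thus with binary risks the firm's outputs are easy to test, while its valuations are $\exists\mathbb R$-complete to test.

## APPENDIX A. PROOF OF LEMMA 2

Start with $\psi(0)=0=\min\psi$. Evaluating the post lotteries at $z=0$ gives

$$\psi(r)\ge\psi_0(r)-O(w^2)\quad\text{at every post }r. \tag{A.1}$$

Apply this at $\pm w$. By convexity, all slopes outside $[-w,w]$ have absolute value at least $\frac12-O(w)$.

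Let $r>0$ be a post other than the last post $r'=R+2$, and let $\rho=1+\varepsilon$. Choose a minimizer $z\in[-r,0]$ for $G(0,r,\rho)$. There is a $\theta\in\partial\psi(r+z)$ with $-\theta/\rho\in\partial\psi(z)$. The two subgradient inequalities imply

$$G(0,r',\rho)\ge G(0,r,\rho)+\theta(r'-r).$$

Since $r'-r\ge1$, (5.1) gives $\theta\le\frac12+O(N\eta)$. If $z<-w$, then $\theta\ge(1+\varepsilon)(\frac12-O(w))$, a contradiction. Hence $z\ge-w$, and

$$\psi(r-w)\le\psi(r+z)\le G(0,r,\rho)\le\psi_0(r)+w^2. \tag{A.2}$$

For a negative post, multiplying $G$ by $1+\varepsilon$ gives the mirror image of this problem. So $\psi(r+w)\le\psi_0(r)+O(w^2)$ at every negative post except the outermost.

By (A.1) and (A.2), the chord from $R$ to $R+1-w$ has slope at most $\frac12+O(N\kappa)$. Thus the slopes on $(w,R)$ are $\frac12+O(N\kappa)$. The corresponding chord on the left shows that $\psi$ is $1$-Lipschitz from one unit beyond the last block up to $R$. Now (A.1) and (A.2) give $\psi=\psi_0+O(w)$ at all posts in this range.

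The function $\omega\mapsto\max_\nu[\psi(b_\nu+\omega)-\psi_0(b_\nu)]$ is $O(w)$ at $0$, and increases at rate at least $1/3$ on $[-1,1]$. It therefore vanishes at some $\omega=O(w)$. Translating by $\omega$ gives (c), and preserves (a) and the slope estimate on $[1,R-1]$. The last assertion of (b) follows by integrating the slopes from $b_1$, since $R=O(N)$. □

## APPENDIX B. A FINITE DESCRIPTION OF THE PRICES

Let $Z_i$ take the values $z_{ij}$ with probabilities $p_{ij}$. For $U\in\overline{\mathcal U}$, the supremum in (1.2) is attained between the smallest and largest outcomes. Hence $S_U(Z_i)=c_i$ if and only if there are a number $z_i$, values $u_{ij}=U(z_{ij}-z_i)$, and supergradients $u'_{ij}$ at these points, such that

$$\sum_jp_{ij}u'_{ij}=1,\qquad z_i+\sum_jp_{ij}u_{ij}=c_i. \tag{B.1}$$

Regard the triples $(z_{ij}-z_i,u_{ij},u'_{ij})$ as unknowns, and adjoin the triple $(0,0,1)$. They come from a member of $\overline{\mathcal U}$ exactly when every $u'\ge0$ and every ordered pair of triples $(t,u,u')$, $(\tilde t,\tilde u,\tilde u')$ satisfies

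$$\tilde u\le u+u'(\tilde t-t). \tag{B.2}$$

For sufficiency, take the minimum of the corresponding tangent lines.

They come from a member of $\mathcal U$ exactly when every $u'>0$ and (B.2) is strict for distinct triples. Necessity is clear. For sufficiency, the chord slope between consecutive abscissas lies strictly between the two prescribed derivatives. So on each such interval we can choose a continuous, strictly decreasing $U'$ with the required end values and integral. Extend it to $\mathbb R$, keeping it continuous, positive and strictly decreasing.

These conditions form an existential formula of polynomial length. Treating the prices as further unknowns also covers strict comparisons. Both problems of Theorem 2 therefore lie in $\exists\mathbb R$.

By the Tarski–Seidenberg theorem, prediction sets are semialgebraic. They are bounded because $\min Y\le S_U(Y)\le EY$. □
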